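# A Short Proof of the ADWIN Error Bounds for a Fixed Window

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `ADWIN` algorithm of Bifet and Gavaldà discards the old part of a data window when its average is too far from that of the recent part. Their main theorem bounds the probabilities of a false positive and of a false negative by a parameter $\delta$. We give a self-contained proof of both bounds, with the original threshold. The setting is that of the original proof: independent observations in $[0,1]$, a window fixed in advance, and cuts that remove the whole old part. No concentration inequality is quoted, and the only calculus is one derivative of an explicit function. The argument also avoids an invalid step in the original proof.

**Keywords:** Change Detection, Adaptive Windows, Concentration Inequalities

## 1 Introduction

A learner that reads a changing stream must decide when its old data have become useless. It can err in two ways: by discarding data when nothing has changed, or by keeping them after a large change. `ADWIN` [1] makes the decision by comparing averages on the two sides of every split of its window. The main theorem of [1], Theorem 3.1 there, states that each error has probability at most $\delta$.

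The known route to this theorem passes through Hoeffding's inequality, and hence through Hoeffding's lemma: if $x\in[0,1]$ has mean $\mu$, then $\mathbb E\,e^{h(x-\mu)}\le e^{h^2/8}$ for all real $h$. The analytic work lies in the constant $1/8$, on which the threshold of `ADWIN` is calibrated.

This paper proves the theorem, for a fixed window of independent observations in $[0,1]$, directly from the numerical inequality

$$e^{z}\le e^{z^2/6}\,\bigl(1+z+z^2/3\bigr).\tag{1.1}$$

The idea is to take for $z$ a multiple of $x-\frac12$ instead of $x-\mu$. Then $z^2$ is bounded by exactly the constant needed. Once $z^2$ is replaced by that constant, the right side is linear in $x$, so its expectation can be read off. Inequality (1.1) is due to Delyon [2], and its one-sentence proof is included here.

Section 3 states the theorem, and Appendix A contains the whole proof. Section 4 gives two examples that explain how the statement must be read. The proof does not depend on them.

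## 2 Comparison with Previous Work

The proof in [1] divides the allowed deviation between the two subwindows, applies Hoeffding's inequality to each, and balances the two bounds. It does this once for each kind of error. In the notation of Section 3, the balancing step needs
$$\frac{n_0n_1}{(\sqrt{n_0}+\sqrt{n_1})^2}\ \ge\ m,$$
whereas the opposite inequality holds. No other division helps. If $n_0=n_1$, one subwindow receives at most $\epsilon_{cut}/2$, and its Hoeffding term alone is at least $\sqrt{\delta/n}$, against a target of $\delta/n$.

The simplest valid route that we know treats the difference of averages as a single sum. Hoeffding [4] gave the resulting two-sample bound, $\Pr[\hat\Delta-\Delta\ge\epsilon]\le e^{-2m\epsilon^2}$ for $\epsilon>0$. Frías-Blanco et al. [3, Corollary 3] derived from it both error bounds for one split. A union bound then gives the theorem. We keep the outer frame of this route: one sum, Markov's inequality for its exponential, and a union bound.

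The simplification is in the part of that route which is normally quoted. Hoeffding's lemma has two standard proofs.

- The first [4], [7, Lemma 2.2.1] reduces to a two-point law by convexity. It then differentiates $\ln(1-p+pe^h)-ph$ twice, bounds the result uniformly in $p$, and applies Taylor's theorem.
- The second [8, Lemma 1.8] differentiates $\ln\mathbb E\,e^{hx}$ twice, passing the derivatives under the expectation. It identifies the result as a variance under a tilted law, bounds that variance, and integrates twice.

The proof below uses none of these steps. It takes one derivative of a function containing no parameter and no random variable, and the sign of that derivative is evident. The saving is measured against these arguments written out in full, since the tail bound obtained for one split is still Hoeffding's.

Delyon [2] used (1.1) for centered variables. Howard et al. [5] build on it for martingales, and their results include a Hoeffding-type bound for centered increments bounded in absolute value. Centering at the mean is too costly for our argument. With $z=h(x-\mu)$, the factor $e^{z^2/6}$ alone can approach $e^{h^2/6}$, which already exceeds $e^{h^2/8}$. Our addition is to center at the midpoint and carry the nonzero mean through the linear term. We have not found this use of (1.1) in the literature.

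Finally, Komiyama, Fouché and Honda [6] observed that the analysis in [1] treats the window as deterministic. They handle data-dependent windows with a different threshold and a union bound over all windows. Section 3.3 borrows that idea.

## 3 Bounding the Errors of Adaptive Windowing

This section fixes the notation, states the theorem, and gives a variant for windows that depend on the data.

### 3.1 Setting

Let $\delta\in(0,1)$, and let $x_1,x_2,\dots$ be independent random variables in $[0,1]$ with means $\mu_1,\mu_2,\dots$. Their distributions are otherwise arbitrary.

A *window* $W$ is a set of $n$ consecutive time indices. A *split* $W=W_0W_1$ divides it into an older part of length $n_0\ge1$ and a newer part of length $n_1\ge1$, so there are $n-1$ splits. Write $\hat\mu_{W_j}$ and $\mu_{W_j}$ for the averages of $x_i$ and of $\mu_i$ over $W_j$. For each split, put

$$\hat\Delta=\hat\mu_{W_0}-\hat\mu_{W_1},\qquad \Delta=\mu_{W_0}-\mu_{W_1},$$

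$$m=\frac1{1/n_0+1/n_1},\qquad L=\ln\frac{4n}{\delta},\qquad \epsilon_{cut}=\sqrt{\frac{L}{2m}}.$$

This is the threshold for which the theorem is stated in [1]. The approximate, variance-based threshold also proposed there is not considered here.

### 3.2 The algorithm and its guarantee

Say that a split *fires* if $|\hat\Delta|\ge\epsilon_{cut}$. At each step, `ADWIN` appends the new observation and examines the resulting window $W$. If no split fires, it keeps $W$. Otherwise it discards the older part of every firing split, and may repeat the test on what remains.

As in the proof in [1], a cut removes all of $W_0$, and $W$ is a fixed set of indices. Probabilities refer to the draw of the observations in $W$.

**Theorem 3.1** (stated by Bifet and Gavaldà [1]). *In the setting above, fix any time step and any window $W$ ending at it, and apply the step of* `ADWIN` *to $W$.*

1. (False positives.) *If the means $\mu_i$, $i\in W$, are all equal, then the window is shrunk with probability at most $\delta$.*
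2. (False negatives.) *If a split $W=W_0W_1$ satisfies $|\Delta|>2\epsilon_{cut}$, then with probability at least $1-\delta$ the remaining window is contained in $W_1$.*

Appendix A derives both parts from one event, of probability at least $1-\delta/2$:

$$|\hat\Delta-\Delta|<\epsilon_{cut}\quad\text{for every split of }W.\tag{3.1}$$

### 3.3 Allowing the window to depend on the data

During a run, the current window is determined by earlier observations. For each given $W$, Theorem 3.1 bounds the probability that the algorithm holds $W$ and errs on it. A threshold larger by a factor of at most $\sqrt3$ covers all possible windows at once.

**Corollary 3.2.** *In the setting above, replace $L$ by $\ln(n^3/\delta)$ and fix a time $t$. With probability at least $1-\delta$, (3.1) holds for every window ending at $t$. On this event,* `ADWIN` *makes neither error of Theorem 3.1 at time $t$, whichever window it holds.*

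## 4 Two Examples

These examples show that Part 2 becomes false if a cut removes only one item, or if one conditions on the window reached during a run.

### 4.1 Dropping one item at a time

The pseudocode in [1], unlike the proof there, suggests dropping the oldest item repeatedly until no split fires. Take a deterministic window of $N$ zeros followed by $N$ ones. For large $N$, the middle split has $|\Delta|=1>2\epsilon_{cut}$.

Now consider a single zero followed by $N$ ones. Each split of this window has $|\hat\Delta|=1/n_0$. Since $L>2$ and $m<n_0$, it also has $\epsilon_{cut}^2>1/n_0\ge\hat\Delta^2$. No split fires, so the dropping stops with at least one zero left, and the window never shrinks to $W_1$.

For this variant, the proof in Appendix A gives Part 1 unchanged. It gives Part 2 with the conclusion that the window shrinks.

### 4.2 Conditioning on the current window

Let $\delta<1/4$ and let $N$ be large and even. Feed `ADWIN` with $N$ zeros followed by independent fair bits. For $3N/2<t\le2N$, the split of $\{1,\dots,t\}$ after position $N$ has $|\Delta|=1/2$ and $m\ge N/3$. Hence $|\Delta|>2\epsilon_{cut}$.

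Suppose that Part 2 held conditionally on the current window. Then the probability of passing these $N/2$ steps with no cut ever made would be at most $\delta^{N/2}<2^{-N}$. But with probability $2^{-N}$ the first $N$ fair bits are all zero, and then no cut occurs up to time $2N$. This is a contradiction.

## 5 Conclusions

For a fixed window of independent observations in $[0,1]$, both error bounds of `ADWIN` follow from (1.1), applied at the midpoint of the range, together with Markov's inequality and a union bound. The original threshold is valid, with a factor of two to spare in the failure probability.

The same argument covers data-dependent windows when $4n$ is replaced by $n^3$ in the threshold. We do not settle whether the original threshold also bounds the error probability averaged over the random window of a run.

## A Appendix: Proof of Theorem 3.1

Inequality (1.1) holds for all real $z$, because $(1+z+z^2/3)\,e^{z^2/6-z}$ equals $1$ at $z=0$ and its derivative, $\frac19z^3e^{z^2/6-z}$, has the sign of $z$.

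Fix a split and write $\epsilon=\epsilon_{cut}$. Let $c_i=2m\epsilon/n_0$ for $i\in W_0$ and $c_i=-2m\epsilon/n_1$ for $i\in W_1$, and put $z_i=c_i(2x_i-1)$. Then

$$z_i^2\le c_i^2,\qquad \sum_{i\in W}c_i^2=4m\epsilon^2=2L,\qquad S:=\sum_{i\in W}(z_i-\mathbb Ez_i)=4m\epsilon\,(\hat\Delta-\Delta).$$

Both factors on the right of (1.1) are positive, so we may replace $z_i^2$ by $c_i^2$ in each. Taking expectations and using $1+u\le e^u$ gives

$$\mathbb E\,e^{z_i}\ \le\ e^{c_i^2/6}\bigl(1+\mathbb Ez_i+c_i^2/3\bigr)\ \le\ e^{\mathbb Ez_i+c_i^2/2}.$$

By independence, $\mathbb E\,e^{S}\le e^{L}$. Reversing the signs of the $c_i$ gives $\mathbb E\,e^{-S}\le e^{L}$. Markov's inequality now yields

$$\Pr\bigl[\,|\hat\Delta-\Delta|\ge\epsilon\,\bigr]=\Pr\bigl[\,|S|\ge2L\,\bigr]\le e^{-2L}\,\mathbb E\bigl(e^S+e^{-S}\bigr)\le2e^{-L}.\tag{A.1}$$

Since $2e^{-L}=\delta/(2n)$ and there are $n-1$ splits, (3.1) holds with probability at least $1-\delta/2$. Assume that it holds.

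**Part 1.** Every split has $\Delta=0$, hence $|\hat\Delta|<\epsilon_{cut}$. No split fires, and $W$ is kept.

**Part 2.** The given split has $|\hat\Delta|>|\Delta|-\epsilon_{cut}>\epsilon_{cut}$. It fires, and $W_0$ is discarded. ∎

## B Appendix: Proof of Corollary 3.2

The derivation of (A.1) is valid for any $L>0$. At most one window of each length $n$ ends at $t$, and it has $n-1$ splits. With $L=\ln(n^3/\delta)$, the probability that (3.1) fails for some such window is therefore at most

$$\sum_{n\ge2}\frac{2\delta\,(n-1)}{n^3}\ \le\ \sum_{n\ge2}\frac{2\delta}{n(n+1)}\ =\ \delta .$$

Outside this event, Parts 1 and 2 of Appendix A apply to every window ending at $t$. ∎
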